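# Replication of 2-Monotone Lower Probabilities over a Separator

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov lower probability is assembled from local Möbius masses, which may be negative. This paper determines when negative masses can survive if a clique is copied arbitrarily many times over a separator that carries a belief function. The answer depends on the number of states of the separator. With at most three states, only belief functions remain 2-monotone under copying. With four states, other models do, and their total negative mass grows exponentially. The threshold is $k+2$ states for $k$-monotonicity and three states for lower envelopes. Below the threshold for $k$-monotonicity the surviving models are classified completely. At that threshold the surviving point-valued kernels are characterized by a semidefinite condition.

## 1 Introduction

A set $\mathcal P$ of probability distributions on a finite space can be summarized by its lower envelope, and the envelope by its Möbius transform $m$:

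$$\underline P(S)=\inf_{P\in\mathcal P}P(S)=\sum_{R\subseteq S}m(R).$$

When $m\ge0$, $\underline P$ is a belief function [11]. The 2-monotone lower probabilities form a larger class, in which $m$ may take negative values.

Chrisman [2] showed how to propagate 2-monotone lower probabilities whose Möbius and commonality transforms factor over decomposable graphs. The algorithm accepts negative masses, and this is what takes its scope beyond belief functions. It assumes, however, that the product of the local potentials is 2-monotone, and the construction of such models from local pieces is left open. The one worked example, two identical sensors watching for an earthquake, is a belief function, and it stays one however many sensors are added. This suggests a test of the extra generality. *Can a sensor model that is not a belief function be copied any number of times and remain 2-monotone?*

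The closest earlier work concerns independent variables. The product obtained by multiplying Möbius masses has been studied in [7, 8, 9, 13]. It preserves belief functions, and [6] uses it to model exchangeable sequences of experiments. Outside that class a single product can already lose monotonicity, which led Denneberg [4] to modify it. Destercke [5] examines it as a product for 2-monotone lower probabilities. The failure of particular products does not decide whether some model other than a belief function tolerates all of its own powers. A question of that form has been studied for positive maps on matrices [10]. I know of no earlier answer for capacities, either for independent or for conditionally independent copies.

This paper answers the question in both settings. For independent copies the answer is no: every other model eventually assigns a negative value to some event. For conditionally independent copies, with a belief function on the common variable, the answer is no if that variable has two or three states, and yes if it has four or more. The positive examples satisfy both of Chrisman's Markov conditions on the same graph. They come from a convex family of local kernels that can be checked one at a time and combined freely.

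## 2 Lower Probability

All spaces are finite. A set function $\underline P$ on $\Omega$ is *normalized* if $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$. Its Möbius transform $m$ is then a *signed distribution* on the non-empty subsets of $\Omega$, that is, a real function with sum one. Sets with $m(R)\ne0$ are *focal*. For any real function $\nu$ on a finite set, $\|\nu\|$ denotes the sum of its absolute values.

For $k\ge1$, a normalized $\underline P$ is *$k$-monotone* if

$$\Delta(D,S):=\sum_{D\subseteq R\subseteq S}m(R)\ \ge\ 0\qquad\text{whenever }D\subseteq S,\ 1\le|D|\le k.\tag{1}$$

For $k=1$ this is monotonicity. For $k\ge2$ it is equivalent to monotonicity together with Choquet's inclusion–exclusion inequalities for $k$ sets [1]. Marginals of $k$-monotone functions are therefore $k$-monotone. Every 2-monotone function is a lower envelope [12], and every lower envelope is monotone. The *commonality function* is $Q(B)=\sum_{R\supseteq B}m(R)$.

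## 3 Product Lower Probability

Let $\mathcal Y$ be the family of non-empty subsets of a set $Y$, and let $\nu:\mathcal Y\to\mathbb R$ be arbitrary. Write $\nu^n[\,\cdot\,]$ for the product signed measure on sequences $(A_1,\dots,A_n)\in\mathcal Y^n$. With $R=A_1\times\dots\times A_n$, put

$$\nu_n(S)=\nu^n[R\subseteq S],\qquad S\subseteq Y^n .$$

Note that $\nu_{n+n'}(S\times S')=\nu_n(S)\,\nu_{n'}(S')$. If $\nu$ is the Möbius transform of $\underline P$, then $\nu_n$ is the $n$-th Möbius power of $\underline P$.

**Lemma 1** *For every $n\ge1$,*

$$(2n+1)^{-2^{|Y|}}\,\|\nu\|^n\ \le\ \max_S|\nu_n(S)|\ \le\ \|\nu\|^n .$$

*Proof.* The upper bound is immediate. The matrix $(1[A\subseteq B])_{A,B\in\mathcal Y}$ is unitriangular, and so is invertible modulo 2. Hence there is a family $\mathcal B\subseteq\mathcal Y$ such that $\nu(A)<0$ exactly when $A$ is contained in an odd number of members of $\mathcal B$. With $L_B=\#\{i:A_i\subseteq B\}$,

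$$\|\nu\|^n=\sum_{A_1,\dots,A_n}\ \prod_i\nu(A_i)\prod_{B\in\mathcal B}(-1)^{L_B}.$$

Substitute $(-1)^{L_B}=1+2\sum_{t=1}^n(-1)^t\,1[L_B\ge t]$ and expand. The event $L_B\ge t$ says that $R$ is contained in the set of points with at least $t$ coordinates in $B$. Any intersection of such events therefore has the form $R\subseteq S$. Thus $\|\nu\|^n$ is a linear combination of values $\nu_n(S)$, and the absolute values of the coefficients sum to at most $(2n+1)^{|\mathcal B|}$. ∎

**Lemma 2** *If $\nu$ takes a negative value, then $\nu_n(S)<0$ for some $n$ and $S$.*

*Proof.* Suppose every $\nu_n$ is non-negative. We first show that every $\nu_n$ is monotone. Otherwise there are $S'\subseteq S$ with $b=\nu_n(S')>a=\nu_n(S)\ge0$. Replacing both sets by Cartesian powers, we may assume $b>2a$. Let $U=(S\times S')\cup(S'\times S)$. A product of two non-empty sets lies in $U$ if and only if it lies in $S\times S'$ or in $S'\times S$. Hence $\nu_{2n}(U)=2ab-b^2<0$, a contradiction.

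It follows that $0\le\nu_n(S)\le s^n$, where $s=\sum_A\nu(A)$. Since $0\le s<\|\nu\|$, this contradicts Lemma 1 for large $n$. ∎

The two lemmas settle the independent case.

**Theorem 1** *Let $\underline P$ be normalized, with Möbius transform $m$. The largest absolute value of its $n$-th Möbius power is $\|m\|^{\,n+o(n)}$ up to a polynomial factor; precisely, it satisfies the bounds of Lemma 1 with $\nu=m$. The following are equivalent:*

1. *$\underline P$ is a belief function.*
2. *All Möbius powers of $\underline P$ are non-negative.*
3. *The Möbius powers of $\underline P$ are uniformly bounded.*

No fixed number of copies suffices to detect this. Let $|Y|>k$, put $m(Y)=-\varepsilon$, and spread mass $1+\varepsilon$ evenly over the other non-empty sets. For the $n$-th power, each sum (1) either is empty or includes the smallest product set containing $D$, whose sides are proper subsets of $Y$. The non-empty sums are thus strictly positive at $\varepsilon=0$. So, for fixed $n$, the power is $k$-monotone when $\varepsilon$ is small.

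## 4 Graphical Replication

Consider the star with center $\mathbf z$ and leaves $\mathbf y_1,\dots,\mathbf y_n$. The center takes values in a set $\Theta$ with $r$ elements, and each leaf takes values in $Y$. After grouping variables, this also describes $n$ copies of any branch attached to a separator with $r$ joint states.

A non-empty set $A\subseteq\Theta\times Y$ is determined by its projection $Z\subseteq\Theta$ and its *slices* $A^\theta=\{y:(\theta,y)\in A\}\in\mathcal Y$, $\theta\in Z$. Let $\underline P_1$ be normalized on $\Theta\times Y$, with Möbius transform $m_1$, and let $\mu$ be the Möbius transform of its marginal on $\Theta$. The Markov formula of [2] divides by $\mu(Z)$, so we require $m_1(A)=0$ whenever $\mu(Z)=0$. Then

$$m_1(A)=\mu(Z)\,K_Z\big((A^\theta)_{\theta\in Z}\big),$$

where for each focal $Z$ the *kernel* $K_Z$ is a signed distribution on $\mathcal Y^Z$. We call such a $\underline P_1$ a *sensor model*.

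Given $n$ sensor models with the same $\mu$ and with kernels $K_{i,Z}$, their *Markov combination* $\underline P_n$ has Möbius transform

$$m_n(R)=\mu(Z)\prod_{i=1}^nK_{i,Z}(A_i),\qquad R=\bigcup_{\theta\in Z}\{\theta\}\times R^\theta,\quad R^\theta=A_1^\theta\times\dots\times A_n^\theta ,\tag{2}$$

and $m_n=0$ on sets not of this form. This is the Möbius factorization of [2] on the star. Write $K_Z^n$ for the product of the $K_{i,Z}$. If $D$ has projection $W$, then

$$\Delta(D,S)=\sum_{Z\supseteq W}\mu(Z)\,K^n_Z\big[D^\theta\subseteq R^\theta\subseteq S^\theta\text{ for all }\theta\in Z\big].\tag{3}$$

Slices of $D$ and $S$ may be empty, and sets $Z$ that are not focal contribute nothing.

**Definition 1** *The Markov combinations of $n=1,2,\dots$ copies of $\underline P_1$ are its* replications. *The model is* $k$-replicable *if all its replications are $k$-monotone.*

**Theorem 2 (Threshold)** *Consider sensor models that are not belief functions but whose marginal on $\Theta$ is a belief function.*

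*(I) Such a model can be $k$-replicable if and only if $r\ge k+2$.*

*(II) Such a model can have all its replications lower envelopes if and only if $r\ge3$.*

*When examples exist, they exist with $|Y|=2$ and with commonality functions that also factor on the star.*

The proof occupies the rest of this section. The negative results assume nothing about commonalities, so they hold for any choice of Chrisman's second graph.

### 4.1 Small Separators

We first extend Lemma 2 to several slices.

**Lemma 3** *If $K:\mathcal Y^Z\to\mathbb R$ takes a negative value, there are $n$ and sets $S^\theta\subseteq Y^n$ with $K^n[R^\theta\subseteq S^\theta\text{ for all }\theta\in Z]<0$.*

*Proof.* We use induction on $|Z|$, for all $Y$ at once. Lemma 2 is the case $|Z|=1$. Otherwise choose $A$ with $K(A)<0$, and choose $\eta\in Z$. Let $\nu$ be $K$ as a function of slice $\eta$, with the other slices fixed at those of $A$. By Lemma 2, $\nu_\ell(T)<0$ for some $\ell$ and $T\subseteq Y^\ell$. For non-empty sets $B^\theta\subseteq Y^\ell$, $\theta\ne\eta$, define

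$$K'(B)=K^\ell\big[R^\eta\subseteq T,\ R^\theta=B^\theta\text{ for }\theta\ne\eta\big].$$

When each $B^\theta$ is the $\ell$-th Cartesian power of $A^\theta$, this equals $\nu_\ell(T)<0$. The induction hypothesis gives $j$ and sets $S^\theta\subseteq Y^{\ell j}$ with

$$0>(K')^j\big[R^\theta\subseteq S^\theta,\ \theta\ne\eta\big]=K^{\ell j}\big[R^\eta\subseteq T^j,\ R^\theta\subseteq S^\theta,\ \theta\ne\eta\big].\qquad∎$$

**Corollary 1** *Suppose no focal set of $\mu$ contains another. If all replications are non-negative, then $\underline P_1$ is a belief function, whatever the value of $r$.*

*Proof.* If $Z$ is focal and $S\subseteq Z\times Y^n$, then $\underline P_n(S)=\mu(Z)K_Z^n[R^\theta\subseteq S^\theta,\ \theta\in Z]$. Taking $S=Z\times Y^n$ gives $\mu(Z)>0$, and Lemma 3 then gives $K_Z\ge0$. ∎

This covers the case where the focal sets partition $\Theta$, which is the sufficient condition in [2, Corollary 1] for the two Markov properties to coincide. A negative kernel value can survive only if it is offset by mass on smaller focal sets. We next show that $k$-monotonicity limits such offsetting.

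A *pointed event* on $W\subseteq\Theta$, of length $n$, is an event

$$E=\big[x^\theta\in R^\theta\subseteq S^\theta\text{ for all }\theta\in W\big],\qquad x^\theta\in S^\theta\subseteq Y^n .$$

It can be evaluated under $K_Z^n$ for any $Z\supseteq W$. We use two facts.

1. If $E$ and $E'$ are pointed, so is the event $E\times E'$ that $E$ holds on a first block of sensors and $E'$ on a second. Its mass is the product of the two masses.
2. Choose a linear order on $Y^n$ for each $\theta\in W$. The events $[\min R^\theta=x^\theta,\ \theta\in W]$ are pointed and partition the sample space. Call this an *order partition*. Every pointed event is a cell of one: list the complement of $S^\theta$ first and $x^\theta$ next. Likewise, every event $[R^\theta\subseteq S^\theta,\ \theta\in W]$ is a union of cells of one.

**Lemma 4** *Let $\underline P_1$ be $k$-replicable, and let $Z$ be focal with $|Z|\le k+1$. Then $K_Z\ge0$. If $\mu(Z)<0$, then $|Z|=k+1$, and every $k$-element subset $W$ of $Z$ satisfies $\mu(W)\ge|\mu(Z)|$ and has $K_W$ equal to the marginal of $K_Z$.*

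*Proof.* Suppose $|Z|\le k$, and let $E$ be pointed on $Z$. In (3), let $D$ consist of the points $(\theta,x^\theta)$ of $E$, and let $S$ have the slices $S^\theta$ of $E$ on $Z$ and empty slices elsewhere. This gives $\mu(Z)K_Z^n[E]\ge0$. Summing over an order partition gives $\mu(Z)>0$. By fact 2 and Lemma 3, $K_Z\ge0$.

Now suppose $|Z|=k+1$, and write $Z=W\cup\{\eta\}$ with $|W|=k$. By the first case, $\mu(W)\ge0$, and $K_W$ is a probability distribution if $W$ is focal. If $W$ is not focal, let $K_W$ be any probability distribution. For $E$ pointed on $W$, of length $n$, put

$$p(E)=K_W^n[E],\qquad \nu_E(B)=K_Z^n[E,\ R^\eta=B].$$

Choose $D$ and $S$ from $E$ as before, but give $S$ an arbitrary slice $T$ at $\eta$. Then (3) yields

$$\mu(W)\,p(E)+\mu(Z)\,K_Z^n[E,\ R^\eta\subseteq T]\ \ge\ 0 .\tag{4}$$

There is nothing to prove if $\mu(Z)>0$ and $K_Z\ge0$. In every other case, the second term of (4) has a negative value $-\gamma$ for some pair $(E_0,T_0)$. If $\mu(Z)<0$, take $T_0=Y$ and a cell of positive mass in an order partition of length one. If $\mu(Z)>0$ and $K_Z$ takes a negative value, use Lemma 3 and fact 2.

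We claim that $\|\nu_E\|\le p(E)$ for every pointed $E$. By Lemma 1, applied to $\nu_E$, there are sets $T_j\subseteq Y^{nj}$ for which

$$c_j=K_Z^{nj}[E^j,\ R^\eta\subseteq T_j]$$

satisfies $|c_j|^{1/j}\to\|\nu_E\|$. Applying (4) to $E_0\times E^j\times E^j$ and $T_0\times T_j\times T_j$ gives

$$\gamma\,c_j^2\le\mu(W)\,p(E_0)\,p(E)^{2j}.$$

Taking $2j$-th roots and letting $j\to\infty$ proves the claim.

Summing over any order partition, we obtain

$$1=\sum_E\sum_B\nu_E(B)\le\sum_E\|\nu_E\|\le\sum_Ep(E)=1 .$$

Equality holds throughout. Hence $\nu_E\ge0$ and $K_Z^n[E]=p(E)$ for every pointed $E$. The first conclusion, with fact 2 and Lemma 3, gives $K_Z\ge0$. The second, with $n=1$, shows that $K_W$ and the marginal of $K_Z$ agree on all events $[A^\theta\subseteq S^\theta,\ \theta\in W]$. They therefore coincide, by Möbius inversion in each slice. Finally, summing (4) over an order partition with $T=Y^n$ gives $\mu(W)+\mu(Z)\ge0$. ∎

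**Theorem 3 (Classification)** *Let $r\le k+1$. A sensor model is $k$-replicable if and only if it is a belief function or all of the following hold:*

1. *$r=k+1$, $\mu(\Theta)<0$, and $\mu(Z)\ge0$ for $Z\ne\Theta$.*
2. *Every kernel is non-negative.*
3. *For each $k$-element $W\subseteq\Theta$, $\mu(W)\ge|\mu(\Theta)|$ and $K_W$ is the marginal of $K_\Theta$.*

*Proof.* Necessity follows from Lemma 4. Belief functions are replicable by (2). Assume conditions 1–3 and let $|D|\le k$. The projection of $D$ lies in some $k$-element set $W$. In (3), only the term of $\Theta$ can be negative. Dropping its condition on the slice outside $W$ shows that its absolute value is at most the term of $W$. ∎

In other words, on a small separator the only negative mass that survives is inherited from the marginal on $\Theta$, and $\|m_n\|=\|\mu\|$ for all $n$. Using different sensors does not avoid this restriction.

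**Corollary 2** *Fix $r\le k+1$, $\mu$, $Y$ and $\varepsilon>0$. There is an $N$ such that, in every $k$-monotone Markov combination with these data, fewer than $N$ sensors have a kernel value at most $-\varepsilon$.*

*Proof.* Deleting sensors is marginalization, so it preserves $k$-monotonicity. In particular each single sensor model takes values in $[0,1]$, which gives $|K_{i,Z}|\le2^{r|Y|}/|\mu(Z)|$. The kernel families satisfying this bound and having a value at most $-\varepsilon$ form a compact set. If no $N$ exists, then by the pigeonhole principle there is, for each $j$, a $k$-monotone combination of $j$ sensors from this set that lie within $1/j$ of one another. Along a subsequence they converge to a single family. For each fixed number of sensors the inequalities (1) are closed conditions, so that family is $k$-replicable. It has a negative kernel value, contradicting Theorem 3. ∎

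### 4.2 Large Separators

When $r=k+2$, the set $D$ in (1) always misses two slices. A quadratic inequality can control their joint signed distribution.

**Definition 2** *A real matrix $M$ is* admissible *if*

$$\sum_{u,v}M(u,v)\,\big(f(u)-g(v)\big)^2\ \ge\ 0\qquad\text{for all real }f,g.\tag{5}$$

*A signed distribution $K$ on $\mathcal Y^\Theta$ is* admissible *if every matrix obtained from it by fixing all but two slices is admissible.*

Let $p$ and $q$ be the row and column sums of $M$. Replacing $g$ by $-g$ shows that (5) is equivalent to positive semidefiniteness of

$$H(M)=\begin{pmatrix}\operatorname{diag}p&M\\ M^{\mathsf T}&\operatorname{diag}q\end{pmatrix}.$$

This says that $p,q\ge0$ and that the maximal correlation of $M$ is at most one. For non-negative $M$ it is automatic. The product property in the next lemma is the familiar tensorization of maximal correlation [14], and a similar argument is used for XOR games in [3]. It does not require non-negative entries.

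**Lemma 5** *Sums and Kronecker products of admissible matrices are admissible. If $M$ is admissible and its entries sum to $t$, then for all sets $F$ of rows and $G$ of columns,*

$$M(F\times G)\ge-\frac t8,\qquad |M(F\times G)|\le\frac{p(F)+q(G)}2 .\tag{6}$$

*Proof.* Closure under sums is clear. The matrix $H(M\otimes M')$ is a principal submatrix of $H(M)\otimes H(M')$, which gives closure under products. For the first inequality take $f=1_F-\frac12$ and $g=-1_G$, so that $(f-g)^2=2\cdot1_F1_G+\frac14$. For the second take $f=1_F$ and $g=\pm1_G$. ∎

Let $K_1,\dots,K_n$ be admissible signed distributions on $\mathcal Y^\Theta$, with product $K^n$. Since row sums are non-negative, all marginals of $K^n$ on proper subsets of $\Theta$ are non-negative. Moreover, suppose an event $E$ involves only the slices outside $\{a,b\}\subseteq\Theta$. Then the matrix

$$(R^a,R^b)\longmapsto K^n[E,R^a,R^b]\tag{7}$$

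is a sum of Kronecker products of admissible matrices, and so is admissible.

We say that $K_i$ *generates* the sensor model whose kernel $K_{i,Z}$ is the marginal of $K_i$ on $\mathcal Y^Z$, for each focal $Z$.

**Theorem 4 (Construction)** *Let $r=k+2$. Suppose $\mu\ge0$ and $\mu(W)\ge\mu(\Theta)/8$ for every $k$-element set $W$. Then every Markov combination of sensor models generated by admissible distributions is $k$-monotone.*

*Proof.* Let $|D|\le k$, and choose $W=\Theta\setminus\{a,b\}$ containing the projection of $D$. Put $E=[D^\theta\subseteq R^\theta\subseteq S^\theta,\ \theta\in W]$. All terms of (3) with $Z\ne\Theta$ are non-negative. The terms of $W$ and $\Theta$ sum to

$$\mu(W)K^n[E]+\mu(\Theta)K^n[E,\ R^a\subseteq S^a,\ R^b\subseteq S^b].$$

By (6), applied to (7), this is at least $\big(\mu(W)-\mu(\Theta)/8\big)K^n[E]\ge0$. ∎

These models also meet the second Markov condition of [2].

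**Proposition 1** *If $\mu\ge0$ and $\mu(\Theta)>0$, the commonality function of any Markov combination of generated sensor models factors on the star.*

*Proof.* Let $B\subseteq\Theta\times Y^n$ be non-empty, with projection $Z$ on $\mathbf z$ and projections $B_i$ on $(\mathbf z,\mathbf y_i)$. A set $R$ as in (2) contains $B$ exactly when its projection contains $Z$ and $A_i^\theta\supseteq B_i^\theta$ for all $i$ and all $\theta\in Z$. The mass of the latter event is the same for every projection containing $Z$. Hence

$$Q(B)=Q_0(Z)\prod_iK_i\big[A^\theta\supseteq B_i^\theta,\ \theta\in Z\big]=\frac{\prod_iQ_i(B_i)}{Q_0(Z)^{n-1}},$$

where $Q_0(Z)=\sum_{Z'\supseteq Z}\mu(Z')>0$ and $Q_i$ is the commonality function of sensor model $i$. ∎

Call $K$ *point-valued* if it is supported on singleton slices. It is then a signed distribution on the response functions $\Theta\to Y$. For $Y=\{0,1\}$ and $r\ge3$, define

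$$K(1,\dots,1)=\frac{-1}{3\cdot2^r-4},\qquad K(y)=\frac{3}{3\cdot2^r-4}\quad\text{for all other }y.\tag{8}$$

Each matrix obtained by fixing $r-2$ coordinates is either positive or a positive multiple of $\left(\begin{smallmatrix}3&3\\3&-1\end{smallmatrix}\right)$. For the latter, (5) is the Cauchy–Schwarz inequality

$$(f_1-g_1)^2\le3\big[(f_1-g_0)^2+(g_0-f_0)^2+(f_0-g_1)^2\big].$$

So (8) is admissible. Figure 1 shows the resulting model for $k=2$.

| Focal sets: graphs of functions $Z\to\{0,1\}$ | Number | $m_1$ |
|---|---|---|
| $Z$ a pair, function identically 1 | 6 | $1/77$ |
| $Z$ a pair, any other function | 18 | $3/154$ |
| $Z=\Theta$, function identically 1 | 1 | $-1/77$ |
| $Z=\Theta$, any other function | 15 | $3/77$ |

Figure 1: A binary sensor on a four-state variable. The marginal $\mu$ puts mass $4/7$ on $\Theta$ and $1/14$ on each pair. Every replication is 2-monotone and satisfies both Markov conditions, although $\|m_n\|=\frac37+\frac47\left(\frac{23}{22}\right)^n$.

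The example is not isolated. The form (5) always vanishes when $f$ and $g$ equal the same constant. If $M\ge0$ and its support is a connected bipartite graph on all rows and columns, the form is positive definite modulo those constants. All nearby matrices are then admissible. Perturbing a probability distribution on $\mathcal Y^\Theta$ that has exactly one zero therefore gives an open set of admissible signed distributions with a negative value.

For point-valued kernels, admissibility is also necessary.

**Theorem 5 (Characterization)** *Let $r=k+2$, and let $K$ be a point-valued signed distribution on $\mathcal Y^\Theta$. There is a $k$-replicable sensor model with $\mu(\Theta)\ne0$ and $K_\Theta=K$ if and only if $K$ is admissible. In that case $\|K\|\le\sqrt{|Y|}$, and this bound is attained whenever $|Y|$ is a power of 4.*

*Proof.* Sufficiency follows from Theorem 4. For necessity, suppose that $W=\Theta\setminus\{a,b\}$, that $x_0\in Y^W$, and that $M=K(x_0,\cdot,\cdot)$ violates (5) for some $f,g$. For small $s>0$, Taylor expansion gives

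$$\sum_{u,v}M(u,v)\cos\big(s(f(u)-g(v))\big)>\sum_{u,v}M(u,v).$$

Let $\phi(x,u,v)=e^{\mathrm is(f(u)-g(v))}$ when $x=x_0$, and let $\phi=1$ otherwise. Then $\lambda=|\sum K\phi|>1$.

For $x\in(Y^n)^W$, let $C_n(x)$ be the maximum of $|K^n(x,F,G)|$ over $F,G\subseteq Y^n$, where $K^n(x,F,G)$ denotes the sum of $K^n(x,u,v)$ over $u\in F$ and $v\in G$. For fixed $x$, the $n$-fold product of $\phi$ has the form $\alpha(u)\beta(v)$ with $|\alpha|=|\beta|=1$. Split each of $\alpha$ and $\beta$ into the positive and negative parts of its real and imaginary parts. A bilinear form on $[0,1]$-valued functions attains its largest modulus at indicators, so

$$\lambda^n\le16\sum_xC_n(x).\tag{9}$$

We now bound the sum independently of $n$. Fix an order partition $(E_x)$ on $W$ of length $n$, and sets $F,G$ attaining $C_n(x)$. Since $K$ is not admissible, it takes both signs. We can therefore choose $y\in Y^\Theta$ with $K(y)\ne0$ and

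$$\mu(\Theta)\,K(y)\,K^n(x,F,G)\le0 .$$

Apply (3) with $n+1$ sensors. On $W$ use the pointed event $E_x\times[A^\theta=\{y^\theta\},\ \theta\in W]$, and take $S^a=F\times\{y^a\}$ and $S^b=G\times\{y^b\}$. The term of $\Theta$ is the expression just displayed. The other terms come from focal sets $Z$ with $W\subseteq Z\ne\Theta$, whose kernels are probability distributions by Lemma 4. If $\delta$ is the least non-zero value of $|K|$, it follows that

$$\delta\,|\mu(\Theta)|\,C_n(x)\le\sum_{W\subseteq Z\ne\Theta}|\mu(Z)|\,K_Z^n[E_x].$$

Summing over $x$ gives $\delta|\mu(\Theta)|\sum_xC_n(x)\le\|\mu\|$, which contradicts (9) for large $n$.

For the norm bound, let $M$ be an admissible $|Y|\times|Y|$ matrix whose entries sum to $t$. Rows and columns with zero sum vanish, since $H(M)$ is semidefinite, and we discard them. The matrix $M(u,v)/\sqrt{p(u)q(v)}$ has operator norm at most one, so its Frobenius norm is at most $\sqrt{|Y|}$. By Cauchy–Schwarz, $\|M\|\le t\sqrt{|Y|}$. Summing over the fixed coordinates gives $\|K\|\le\sqrt{|Y|}$.

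For equality, let $Y=(\mathbb Z_2^2)^j$. Let $h$ be the $j$-fold tensor power of the function on $\mathbb Z_2^2$ that equals $-2$ at zero and $2$ elsewhere. Then $|h|=\sqrt{|Y|}$, the mean of $h$ is one, and all its normalized Fourier coefficients are $\pm1$. Put $K(y)=|Y|^{-r}h(\sum_\theta y^\theta)$. Each normalized matrix has the form $h(c+u+v)/|Y|$ and is orthogonal. Thus $K$ is admissible and $\|K\|=\sqrt{|Y|}$. ∎

### 4.3 Lower Envelopes

Three states are too few for 2-monotonicity, but they suffice for the replications to be envelopes of sets of distributions.

**Theorem 6** *Let $r=3$. Let $\mu$ put mass $\gamma>0$ on $\Theta$ and mass $\beta\ge192\gamma$ on each pair, with $3\beta+\gamma=1$. Then every Markov combination of sensor models generated by admissible point-valued distributions is a lower envelope.*

*Proof.* Fix an event $S_0$. We construct a probability distribution $P\ge\underline P_n$ with $P(S_0)=\underline P_n(S_0)$. For each focal set $R$, let $\pi_R$ be uniform on $R\setminus S_0$ if that set is non-empty, and uniform on $R$ otherwise. Put $P=\sum_Rm_n(R)\pi_R$. This is additive, has total mass one, and agrees with $\underline P_n$ at $S_0$. Since $\underline P_n$ vanishes on singletons, domination will also imply $P\ge0$.

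For any event $S$,

$$P(S)-\underline P_n(S)=\sum_Rm_n(R)\,\sigma(R),\qquad\sigma(R)=\pi_R(S)-1[R\subseteq S]\in[0,1].$$

Label each point 1, 2, 3 or 4 according as it lies in $S_0\cap S$, in $S_0\setminus S$, in $S\setminus S_0$, or in neither set. The value $\sigma(R)$ depends only on the labels in $R$. Call two points *linked* if their labels are consecutive integers. A linked pair has $\sigma\ge\frac12$. A set with no linked pair has all its labels in $\{1,3\}$, in $\{2,4\}$ or in $\{1,4\}$, and in each case $\sigma=0$.

The focal sets are the triples $\{X_1,X_2,X_3\}$, where $X_\theta\in\{\theta\}\times Y^n$ have joint signed distribution $K^n$, and their two-point subsets. Let

$$\Lambda=\sum_{a<b}K^n[X_a\text{ and }X_b\text{ are linked}].$$

The two-point marginals are non-negative, so the pairs contribute at least $\beta\Lambda/2$.

For $\ell\in\{1,2,3,4\}^3$, let $w(\ell)$ be the $K^n$-mass of the triples with labels $\ell$. Suppose $\ell$ has two linked pairs. They share an index $c$. Apply the second inequality of (6) to (7), with $E$ the event that $X_c$ has label $\ell_c$. This gives $|w(\ell)|\le\Lambda/2$.

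Suppose instead that $\ell$ has exactly one linked pair. Either that pair has labels $\{1,2\}$ and the third label is 4, or it has labels $\{3,4\}$ and the third label is 1. Each of the three other choices of the third label produces two linked pairs. The four values of $w$ sum to a two-point marginal, which is non-negative. Hence $w(\ell)\ge-3\Lambda/2$.

There are 64 labelings, so the triples contribute at least $-96\gamma\Lambda$. Therefore

$$P(S)-\underline P_n(S)\ge(\beta/2-96\gamma)\Lambda\ge0.\qquad∎$$

*Proof of Theorem 2.* If $r\le k+1$ and $\mu\ge0$, Theorem 3 shows that only belief functions are $k$-replicable. Envelopes are monotone, so the case $k=1$ also gives necessity in (II).

If $r\ge k+2$, apply Theorem 4 to the distribution (8), with $r-2$ in place of $k$ and with $\mu(\Theta)>0$. The resulting model has a negative mass and is $(r-2)$-replicable, hence $k$-replicable. For $r\ge4$ its replications are 2-monotone, and so are envelopes. For $r=3$, Theorem 6 applied to (8) gives envelopes. In each case Proposition 1 gives the factorization of the commonalities. ∎

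## 5 Conclusion

For a 2-monotone model with arbitrarily many identical branches on one separator, the results are as follows.

1. If the branches are independent, or the separator has two states, the model must be a belief function. The earthquake example of [2] has no replicable variant outside that class.
2. If the separator has three states, the kernels must be non-negative. Negative mass can enter only through the separator's own marginal, in the form given by Theorem 3.
3. If the separator has four or more states, as two binary variables do, every branch can carry its own negative mass.

Theorem 4 and Proposition 1 give one way to build the decomposable models that Chrisman asked for. One chooses the separator's marginal and tests each local kernel for admissibility. Any collection of kernels that pass can then be combined, and exact propagation applies with no global check of 2-monotonicity.

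Several questions remain open. Admissibility is shown to be necessary only for point-valued kernels on exactly $k+2$ states. The bound in Corollary 2 comes from compactness and is not explicit. Finally, the thresholds here concern branches that share a separator, and the corresponding thresholds for a clique repeated along a chain are not determined.
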